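# On multistage stochastic vector quasi-variational problems with a continuum of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**
Molho and Scopelliti proved that multistage stochastic vector quasi-variational inequalities with a variable ordering structure are solvable without monotonicity when there are finitely many scenarios. We extend their theorem to arbitrary Borel distributions on Polish spaces, for finitely many stages and bounded finite-dimensional decisions. Scenario by scenario, the operator is upper semicontinuous with convex compact values and an integrable bound, and the constraint map is closed with convex values. The ordering cones are proper, solid, and lower semicontinuous. The key hypothesis is that the nonanticipative constraint map has nonempty values and is *uniformly* lower semicontinuous in probability. We prove that uniformity can be dropped, for all data, if and only if the distribution is purely atomic. An application to vector generalized Nash equilibria is given.

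**Keywords** Multistage stochastic quasi-variational inequality · Nonanticipativity · Variable ordering structure · Purification · Generalized Nash-Cournot game

## 1 Introduction

Quasi-variational inequalities describe equilibria whose feasible set moves with the solution. In finite dimension, the classical existence theorem of Chan and Pang [3] rests on compactness and continuity and needs no monotonicity. Rockafellar and Wets [17] formulated variational inequalities for decisions taken in stages, as information is revealed. Molho and Scopelliti [14] joined these two lines and added several criteria, ordered by a variable cone. Their main result [14, Theorem 3] gives a solution when the scenarios are finitely many and the nonanticipative constraint map is closed and lower semicontinuous. They leave more general spaces, and weaker conditions on the cones, to future research.

With a continuum of scenarios, the set of decisions is no longer norm compact. It is weakly compact, but nonlinear operators and constraints that act scenario by scenario are in general not weakly continuous. The literature usually avoids this difficulty by keeping the unknown finite-dimensional [4, 15], by assuming monotonicity [10, 19], or by combining Brezis pseudomonotonicity with weak Mosco continuity of the constraints [11].

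The results closest in spirit to ours come from game theory. Jacobovic, Levy and Solan [9] obtain exact equilibria of Bayesian games with nested information and finite action sets. He and Sun [8] use atomless moves of Nature to obtain subgame-perfect equilibria. Neither paper treats constraints of quasi-variational type.

We show that moving constraints create an obstruction of their own, and we show how to overcome it. If the distribution is not purely atomic, a scalar problem with a continuous operator and a norm-continuous constraint map may have no solution (Theorem 3). If lower semicontinuity of the constraint map is required uniformly, the theorem of [14] extends to every distribution (Theorem 2, under Assumptions C, F and S below). Uniformity is automatic in the setting of [14], so that theorem is a special case. We need no interior-point or recourse condition, and no cosmic upper continuity of the cones.

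The proof first finds a randomized solution, by a minimax argument modelled on Hart and Schmeidler [7], in a compact set of causal measures (cf. [13]). It then removes the randomization in the manner of Dvoretzky, Wald and Wolfowitz [5], using the induced constraints and multipliers of Rockafellar and Wets [16]. The moving constraints are handled by Propositions 2 and 3.

Section 2 collects the tools, and Sect. 3 states the problem and the assumptions. Section 4 proves the existence theorem and its sharpness. Section 5 treats Nash equilibria, and Sect. 6 concludes.

## 2 Preliminary notions

For a cone $C\subseteq\mathbb R^P$, let $C^*:=\{\lambda:\langle\lambda,r\rangle\ge0\ \forall r\in C\}$. The function $\delta_A$ equals $0$ on $A$ and $+\infty$ elsewhere, and $\operatorname{dom}V$ is the set where $V$ is finite. Besides the theorems of Lyapunov, Komlós, Schauder, and Kakutani–Fan–Glicksberg, we use the following facts. In (T1)–(T3), all spaces are Polish.

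**(T1)** A Borel subset of $X\times Y$ with compact sections has a Borel projection on $X$ and a Borel selection. Hence, if a Borel function is lower semicontinuous in a variable ranging over a compact set, its minimum is Borel and is attained at a Borel selection. A Borel set with almost all sections nonempty has a Borel selection almost everywhere. A Borel set with countable sections is a countable disjoint union of graphs of partial Borel maps [12, Sect. 18].

**(T2)** The disintegrations $\rho(\cdot\,|\,a)$, $a\in X$, of the probabilities $\rho$ on $X\times Y$ can be chosen jointly Borel in $(\rho,a)$ [2, Proposition 7.27].

**(T3)** Let $Y$ be compact. The probabilities on $X\times Y$ with a given first marginal form a compact metrizable convex set, for the topology induced by bounded Borel integrands that are continuous in the second variable. An integrably bounded Borel integrand that is upper semicontinuous in the second variable has an upper semicontinuous integral [1].

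**(T4)** Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be convex, both nonempty. If $J:A\times B\to\mathbb R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_A\inf_BJ=\inf_B\max_AJ$ [6].

**(T5)** In a finite atomless measure space, countably many sets of positive measure contain pairwise disjoint subsets of positive measure. Indeed, choose subsets whose positive measures decrease by a factor of at least $3$, and delete from each one all the later ones.

### 2.1 Time-uncertainty-information structure and functional space

Let $\Xi_0=\{\xi_0\}$, let $\Xi_1,\dots,\Xi_T$ be Polish spaces, and let $\mathbb P$ be any Borel probability on $\Omega:=\prod_{t=0}^T\Xi_t$. For a scenario $\omega=(\xi_0,\dots,\xi_T)$ we write $\omega^t:=(\xi_0,\dots,\xi_t)$, and similarly for other vectors indexed by stages.

Let $K_t\subset\mathbb R^{G_t}$ be nonempty, convex, and compact, and put $K:=\prod_tK_t$. We denote by $\mathcal K$ the set of Borel maps $x:\Omega\to K$, modulo null sets. Its metric $\mathbb E|x-x'|$ metrizes convergence in probability. The set of *nonanticipative* decisions is
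$$\mathcal X:=\{x\in\mathcal K:\ x_t\text{ depends only on }\omega^t,\ t=0,\dots,T\}.$$

We fix an integrable Borel function $m:\Omega\to[1,\infty)$. Let $\pi_t(\cdot\,|\,\omega^{t-1})$ be the conditional law of $\xi_t$, and put $m_T:=m$ and $m_{t-1}:=\int m_t\,d\pi_t$. After changing the kernels on null sets, every $m_t$ is finite everywhere.

By (T1), the atoms of $\pi_t(\cdot\,|\,\omega^{t-1})$ are listed without repetition by partial Borel maps $\alpha_{t,k}(\omega^{t-1})$, $k\ge1$. The *label* $k_t(\omega^t)$ equals $k$ if $\xi_t=\alpha_{t,k}(\omega^{t-1})$, and equals $0$ if $\xi_t$ is not an atom. We put $k_0:=0$. Once the labels are defined, we extend each $\alpha_{t,k}$ by a constant outside its domain.

## 3 Multistage stochastic vector quasi-variational problems

### 3.1 Variable ordering structures

Let $C:\Omega\times K\rightrightarrows\mathbb R^P$ have Borel graph, and let its values be closed convex cones. As in [14], expected values are ordered at $x\in\mathcal X$ by the convex cone
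$$\mathcal D(x):=\{\mathbb E\,r:\ r\text{ integrable},\ r(\omega)\in C(\omega,x(\omega))\text{ a.s.}\}.$$
Taking for $r(\omega)$ the projection of $-\lambda$ on $C(\omega,x(\omega))$, we see that
$$\mathcal D(x)^*=\{\lambda:\ \lambda\in C(\omega,x(\omega))^*\text{ a.s.}\}.\tag{1}$$

**Assumptions C**

- (C.1) For every $x\in\mathcal X$, $\mathcal D(x)\ne\mathbb R^P$ and $\operatorname{int}\mathcal D(x)\ne\emptyset$.
- (C.2) For every $r\in\mathbb R^P$, the set $\{x\in\mathcal X:r\in\operatorname{int}\mathcal D(x)\}$ is open.

Condition (C.1) is a standing hypothesis of [14], and (C.2) is Assumption A.1 there.

### 3.2 Vector variational formulation

Let $\Phi:\Omega\times K\rightrightarrows\mathbb R^{P\times G}$, where $G=\sum_tG_t$, and let $S:\Omega\times K\rightrightarrows K$. For $x\in\mathcal K$, let $\Phi(x)$ be the set of measurable selections of $\Phi(\cdot,x(\cdot))$, and let
$$\mathcal S_{\mathcal N}(x):=\{y\in\mathcal X:\ y(\omega)\in S(\omega,x(\omega))\text{ a.s.}\}.$$
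The problem in basic form is to find $\bar x\in\mathcal S_{\mathcal N}(\bar x)$ and $\varphi\in\Phi(\bar x)$ such that
$$\mathbb E[\varphi\,(y-\bar x)]\notin-\operatorname{int}\mathcal D(\bar x)\qquad\forall y\in\mathcal S_{\mathcal N}(\bar x).\tag{2}$$

**Assumption F** The graph of $\Phi$ is Borel. Each $\Phi(\omega,\cdot)$ is upper semicontinuous with nonempty, convex, and compact values, bounded in norm by $m(\omega)$.

**Assumptions S**

- (S.1) The graph of $S$ is Borel, each $S(\omega,\cdot)$ has closed graph and convex values, and $\mathcal S_{\mathcal N}(x)\ne\emptyset$ for all $x\in\mathcal X$.
- (S.2) $\mathcal S_{\mathcal N}$ is *uniformly lower semicontinuous* on $\mathcal X$. That is, for every $\varepsilon>0$ there is $\delta>0$ such that, if $x,x'\in\mathcal X$ and $\mathbb E|x-x'|<\delta$, every $y\in\mathcal S_{\mathcal N}(x)$ lies within distance $\varepsilon$ of $\mathcal S_{\mathcal N}(x')$.

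These assumptions impose no stagewise form on $S$, but they are easy to check when there is one.

**Proposition 1** *Let $S(\omega,u)=\{w\in K:w_t\in S_t(\omega^t,u^t,w^{t-1})\ \forall t\}$ be convex for all $(\omega,u)$. Suppose that each $S_t$ has Borel graph and nonempty convex compact values in $K_t$, and is Hausdorff continuous in $(u^t,w^{t-1})$. Then Assumptions S hold.*

**Proof** Define $\Pi(\omega,u,w)$ recursively, with $\Pi_t$ the projection of $w_t$ on $S_t(\omega^t,u^t,\Pi^{t-1})$. Then $\Pi(\cdot,x',y)\in\mathcal S_{\mathcal N}(x')$ for $x',y\in\mathcal X$, and $\Pi(\omega,u,w)=w$ exactly when $w\in S(\omega,u)$. Each $\Pi(\omega,\cdot,\cdot)$ is uniformly continuous, with a modulus $\varpi(\omega,\cdot)\le\operatorname{diam}K$. This gives (S.1). For $y\in\mathcal S_{\mathcal N}(x)$ and $s>0$,
$$\mathbb E|y-\Pi(\cdot,x',y)|\le\mathbb E\,\varpi(\cdot,s)+s^{-1}\operatorname{diam}K\ \mathbb E|x-x'|.$$
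The first term tends to $0$ with $s$, which gives (S.2). □

**Remark 1** Such maps need not be weakly closed. Take $T=1$, Lebesgue measure on $\Xi_1=[0,1]$, $K_0=\{0\}$, $K_1=[-1,1]$, and $S_1=\{u_1^2\}$. The Rademacher functions $r_n$ tend weakly to $0$, and $1\in\mathcal S_{\mathcal N}(r_n)$, but $1\notin\mathcal S_{\mathcal N}(0)$.

## 4 Relaxation and purification approach

### 4.1 Elimination of randomization

The first lemma is a variant of Strassen's decomposition theorem [18]. The second is the purification theorem of [5] with an added condition on supports. We prove both in the form we need.

**Lemma 1** *Let $(E,\nu)$ be a probability space and let $R\subset\mathbb R^n$ be convex and compact. Let $W:E\times R\to\mathbb R$ be measurable, and convex and lower semicontinuous on $R$, with $|W(e,\cdot)|\le b(e)$ for an integrable $b$. Suppose that an affine function $\ell$ satisfies $\ell\le\int W(e,\cdot)\,d\nu$ on $R$. Then there is an integrable family of affine functions $\ell_e$ with $\int\ell_e\,d\nu=\ell$ and $\ell_e\le W(e,\cdot)$ on $R$ for almost every $e$.*

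**Proof** The case $R=\emptyset$ is trivial. Otherwise we may work in the affine hull of $R$, and so assume that $R$ has an interior point. Let $\mathcal A$ be the set of integrals of integrable families of affine minorants of $W$ on $R$. It is nonempty and convex, and it is stable under subtraction of affine functions that are nonnegative on $R$.

The set $\mathcal A$ is closed. Indeed, suppose that $\int\ell^j_e\,d\nu\to a$. The affine function $b(e)-\ell_e^j$ is nonnegative on $R$, so its norm is at most a constant times its value at the interior point. Hence the families $\ell^j$ are bounded in $L^1$. By Komlós' theorem, the Cesàro means of a subsequence converge almost everywhere to an integrable family of minorants $\ell_e$. Fatou's lemma gives $\int\ell_e\,d\nu\ge a$ on $R$, so $a\in\mathcal A$.

Suppose that $\ell\notin\mathcal A$. A strictly separating linear functional is nonnegative on the affine functions that are nonnegative on $R$. It is therefore a positive multiple of the evaluation at some $w\in R$, and $\ell(w)>\sup_{a\in\mathcal A}a(w)$.

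Now enumerate the affine functions with rational coefficients. Among the constant $-b(e)$ and those of the first $j$ functions that minorize $W(e,\cdot)$, choose the largest at $w$. This defines an integrable family, whose value at $w$ increases to $W(e,w)$ as $j\to\infty$. Thus $\sup_{a\in\mathcal A}a(w)\ge\int W(e,w)\,d\nu\ge\ell(w)$, a contradiction. □

**Lemma 2** *Let $\nu(d\xi,dz)=\pi(d\xi)\kappa(dz|\xi)$ be a probability on a product of Polish spaces, where $\kappa(\cdot|\xi)$ is a Dirac mass at every atom $\xi$ of $\pi$. Let $B,E_1,E_2,\dots$ be Borel sets with $\nu(B)=1$ and $\nu(E_j)>0$, and let $\gamma$ be a $\nu$-integrable Borel map into $\mathbb R^n$. Then there is a Borel map $\zeta$ such that the law $\nu'$ of $(\xi,\zeta(\xi))$ under $\pi$ satisfies*
$$\nu'(B)=1,\qquad\gamma\in L^1(\nu'),\qquad\int\gamma\,d\nu'=\int\gamma\,d\nu,\qquad\nu'(E_j)>0\quad\forall j.$$

**Proof** On the atoms, $\zeta$ is prescribed by $\kappa$. This settles every $E_j$ that has positive mass over the atoms. For the remaining $j$, (T5) gives disjoint sets $F_j$ of non-atoms such that $\pi(F_j)>0$ and $\kappa((E_j)_\xi|\xi)>0$ on $F_j$. Let $F_0$ consist of the other non-atoms, and put $E_0:=\emptyset$.

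On $F_j$, put $\hat\gamma:=(\gamma,|\gamma|,1_{E_j})$. For almost every $\xi$, the finite-dimensional mean $\int\hat\gamma(\xi,z)\kappa(dz|\xi)$ belongs to the convex hull of $\hat\gamma(\xi,B_\xi)$. By Carathéodory's theorem and (T1), it is a finite convex combination $\sum_i\theta_i(\xi)\hat\gamma(\xi,\zeta_i(\xi))$, with Borel $\theta_i,\zeta_i$ and $\zeta_i(\xi)\in B_\xi$.

Split $F_j$ into countably many pieces on which all the maps $\hat\gamma(\xi,\zeta_i(\xi))$ are bounded. On each piece, Lyapunov's theorem replaces the weights $\theta_i$ by the indicators of a partition, without changing the integral. Put $\zeta:=\zeta_i$ on the $i$th set of this partition. The coordinate $|\gamma|$ justifies summing over all the pieces. □

Let $Z_0,\dots,Z_T$ be Polish spaces. A *randomization* is a family of Borel kernels $\kappa_t(dz_t|\omega^t,z^{t-1})$ on $Z_t$ that are Dirac masses whenever $k_t\ge1$. We draw $z_0,\xi_1,z_1,\dots$ successively from $\kappa_0,\pi_1,\kappa_1,\dots$, and we name the randomization by the resulting law $\mu$. We write $h_t:=(\omega^t,z^t)$, and we let $\nu_t(\cdot|h_{t-1})$ be the law of $e=(\xi_t,z_t)$ given $h_{t-1}$.

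A *strategy* is a Borel map $y(h_T)\in K$ such that $y_t$ depends only on $h_t$. We put $\|y\|_\mu:=\int m|y|\,d\mu$.

A *convex integrand* is a Borel function $f(h_T,w)\in\mathbb R\cup\{+\infty\}$ that is convex and lower semicontinuous in $w\in K$ and satisfies $|f|\le c\,m$ wherever it is finite, for some constant $c$. Its *value* is
$$\operatorname{val}(\mu,f):=\inf\Big\{\int f(h_T,y(h_T))\,d\mu:\ y\text{ is a strategy}\Big\}.$$
Put $V_T:=f$ and
$$W_t(h_t,w^{t-1}):=\min_{w_t\in K_t}V_t(h_t,w^t),\qquad V_{t-1}(h_{t-1},w^{t-1}):=\int W_t(h_{t-1},e,w^{t-1})\,\nu_t(de|h_{t-1}).\tag{3}$$
By (T1) and Fatou's lemma, $V_t$ and $W_t$ are Borel, and they are convex and lower semicontinuous in $w$. They are bounded by $c\,m_t$ on their domains, so these domains are compact. For every strategy,
$$\int V_t(h_t,y^t)\,d\mu\ge\int V_{t-1}(h_{t-1},y^{t-1})\,d\mu,$$
with equality when $y_t$ is a minimizer in (3). Hence $\operatorname{val}(\mu,f)=\int W_0\,d\kappa_0$, and the value is attained.

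**Proposition 2** *Let $\mu$ be a randomization, $f$ a convex integrand, and $B$ a Borel set with $\mu(B)=1$. There are Borel maps $\zeta_t(\omega^t)\in Z_t$ such that $(\omega,\zeta(\omega))\in B$ a.s. and*
$$\mathbb E\,f(\omega,\zeta(\omega),y(\omega))\ge\operatorname{val}(\mu,f)\qquad\forall y\in\mathcal X.$$

**Proof** Put $B_T:=B$. Let $B_{t-1}$ be the set of $h_{t-1}$ such that $(h_{t-1},e)\in B_t$ for $\nu_t$-almost every $e$. These sets are Borel and have full measure.

Choose $\zeta_0$ so that $h_0\in B_0$ and $W_0(h_0)\ge\operatorname{val}(\mu,f)$. This is also possible when the value is $+\infty$, since $W_0$ is bounded where it is finite. Let $\ell_0$ be the constant $\operatorname{val}(\mu,f)$ if this is finite, and $0$ otherwise.

Once $\zeta_0,\dots,\zeta_t$ are chosen, write $h_t=(\omega^t,\zeta^t)$ and define the compact convex set
$$R_t:=\{w^t:\ V_s(h_s,w^s)<\infty\text{ for all }s\le t\}.$$
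We construct $\zeta_t$ and affine functions $\ell_t$ of $w^{t-1}$, Borel in $\omega^t$, such that for almost every $\omega^{t-1}$:

- (a) For $\pi_t$-almost every $\xi_t$, we have $h_t\in B_t$ and $\ell_t\le W_t(h_t,\cdot)$ on $R_{t-1}$.
- (b) $\ell_t$ is $\pi_t$-integrable and $\int\ell_t\,d\pi_t=\ell_{t-1}$.
- (c) For every closed ball $O$ with rational center and radius, put $E_O:=\{e:O\cap\operatorname{dom}W_t(h_{t-1},e,\cdot)=\emptyset\}$. If $\nu_t(E_O)>0$, then $\pi_t\{\xi_t:(\xi_t,\zeta_t)\in E_O\}>0$.

Suppose that stage $t-1$ is done. Then, almost surely, $h_{t-1}\in B_{t-1}$ and $\ell_{t-1}\le V_{t-1}(h_{t-1},\cdot)$ on $R_{t-1}$. Fix such an $\omega^{t-1}$. For $\nu_t$-almost every $e$, the closed set $\operatorname{dom}W_t(h_{t-1},e,\cdot)$ contains a fixed countable dense subset of $R_{t-1}$, and hence all of $R_{t-1}$. Lemma 1 splits $\ell_{t-1}$ into affine minorants $\ell_e$. Lemma 2, with $\gamma(e)=\ell_e$, then gives a Borel map $\xi_t\mapsto(\zeta_t,\ell_t)$ satisfying (a)–(c).

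To make this choice Borel in $\omega^{t-1}$, encode it by the law $\rho$ of $(\xi_t,\zeta_t,\ell_t)$. We require that $\rho$ have first marginal $\pi_t(\cdot|\omega^{t-1})$, that almost all $\rho(\cdot|\xi_t)$ be Dirac masses, and that (a)–(c) hold. These conditions are Borel in $(\omega^{t-1},\rho)$, by (T1) and (T2). Select $\rho$ by (T1), and recover $(\zeta_t,\ell_t)$ from it by (T2). This completes the construction.

If $w^{t-1}\notin\operatorname{dom}V_{t-1}(h_{t-1},\cdot)$, closedness of the domains gives a ball $O\ni w^{t-1}$ with $\nu_t(E_O)>0$. By (c), $W_t(h_t,w^{t-1})=+\infty$ with positive $\pi_t$-probability.

Now let $y\in\mathcal X$ have finite cost. By the preceding paragraph and backward induction, $y^t\in R_t$ a.s. for every $t$. In particular $R_0\ne\emptyset$, so the value is finite. By (a), $f(h_T,y)\ge\ell_T(y^{T-1})$ a.s. Integrating successively against $\pi_T,\dots,\pi_1$ and using (b), we obtain $\mathbb Ef(h_T,y)\ge\ell_0$. □

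A first consequence is that (S.2) survives randomization.

**Corollary 1** *Let Assumptions S hold. For every $\eta>0$ there is $M_\eta$ with the following property. Let $\mu$ be any randomization, and let $x,x',y$ be strategies with $y\in S(\omega,x)$ $\mu$-a.s. Then some strategy $y'$ satisfies $y'\in S(\omega,x')$ $\mu$-a.s. and*
$$\|y-y'\|_\mu\le\eta+M_\eta\|x-x'\|_\mu.$$

**Proof** The metrics $\mathbb E|x-x'|$ and $\mathbb E[m|x-x'|]$ are bounded and uniformly equivalent on $\mathcal X$. Hence Assumptions S provide an $M_\eta$ for which the claim holds for elements of $\mathcal X$. In general, apply Proposition 2 to
$$f:=m|w-y|-M_\eta\,m|x-x'|+\delta_{S(\omega,x')}(w),\qquad B:=\{y\in S(\omega,x)\}.$$
After substitution of $\zeta$, the three strategies become elements of $\mathcal X$. Therefore $\operatorname{val}(\mu,f)\le\eta$, and we take for $y'$ a minimizer. □

### 4.2 Relaxed plans

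Randomization is not allowed after an atom is observed. To keep a compact convex set of laws under this restriction, we fix in advance the decisions that follow atoms. Define the compact convex metrizable sets
$$Q_T:=K_T,\qquad Q_t:=K_t\times Q_{t+1}^{\mathbb N},\qquad Q:=\prod_tQ_t.$$
An element $z_t=(x_t,z_t(1),z_t(2),\dots)$ of $Q_t$ consists of the current decision $x_t$ and one continuation for each atom of the next stage. We call $(\omega,z)$ *consistent* if $z_t=z_{t-1}(k_t)$ whenever $k_t\ge1$.

Given any $(\omega,z)$, overwrite $z_t$ by $z_{t-1}(k_t)$ whenever $k_t\ge1$, successively for $t=1,\dots,T$. Let $\chi_\omega(z)\in K$ be the resulting vector of current decisions. The map $\chi_\omega$ is continuous, depends on $\omega$ only through the labels, and ignores every $z_t$ with $k_t\ge1$. For $z_0\in Q_0$, put
$$\mathcal X(z_0):=\{\omega\mapsto\chi_\omega(z_0,\zeta_1(\omega^1),\dots,\zeta_T(\omega^T)):\ \zeta_t\text{ Borel with values in }Q_t\}\subseteq\mathcal X.$$

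Fix a nonempty compact convex subset $L$ of a Euclidean space. Let $\mathcal R$ be the set of laws of almost surely consistent randomizations whose variable is $(\lambda,z_0)\in L\times Q_0$ at stage $0$, and $z_t\in Q_t$ at stage $t\ge1$. Under such a law, $x$ denotes the strategy formed by the current decisions.

**Lemma 3** *The set $\mathcal R$ is convex and compact in the topology of (T3).*

**Proof** A probability $\mu$ on $\Omega\times L\times Q$ with first marginal $\mathbb P$ belongs to $\mathcal R$ if and only if it is carried by consistent pairs and
$$\int\psi(\lambda,z^t)\,\big(\theta-\mathbb E[\theta|\omega^t]\big)\,d\mu=0$$
for all $t$, all continuous $\psi$, and all bounded Borel $\theta(\omega)$. Indeed, these identities say that $(\lambda,z^t)$ is conditionally independent of $\omega$ given $\omega^t$. Then $\xi_{t+1}$ has law $\pi_{t+1}$ given $h_t$, and disintegration yields the kernels $\kappa_t$. All these conditions are closed and convex, by (T3). □

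For $\mu\in\mathcal R$, let $F(\mu)$ be the convex set of strategies $y$ with $y\in S(\omega,x)$ $\mu$-a.s. For $\varepsilon>0$, let $\mathcal Y_\varepsilon$ be the set of strategies $Y$ that are continuous in $(\lambda,z)$ and satisfy
$$\inf_{y\in F(\mu')}\|Y-y\|_{\mu'}\le\varepsilon\qquad\text{for every }\mu'\in\mathcal R.\tag{4}$$
The set $\mathcal Y_\varepsilon$ is convex. The next result takes the place of weak lower semicontinuity of the constraint map.

**Proposition 3** *Let Assumptions S hold. For every $\mu\in\mathcal R$, $y\in F(\mu)$, and $\varepsilon>0$, there is $Y\in\mathcal Y_\varepsilon$ with $\|Y-y\|_\mu\le\varepsilon$. In particular, $\mathcal Y_\varepsilon\ne\emptyset$.*

**Proof** Put $\eta:=\varepsilon/4$.

*Step 1: random rounding.* Choose finite $1/n$-nets $N_t\subset Q_t$. Choose probabilities $p_t(\cdot|z_t)$ on $N_t$ that are strictly positive, continuous in $z_t$, and have mean distance at most $2/n$ from $z_t$. A partition of unity, mixed with a small multiple of the uniform distribution, has these properties.

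At stage $t$, draw $g_t$ from $p_t(\cdot|z_t)$ if $k_t=0$, and put $g_t:=g_{t-1}(k_t)$ otherwise. We call the possible sequences $g$ *admissible*. They are finitely many for each $\omega$ and countably many in all, and they do not depend on $(\lambda,z)$. In this way each $\mu'\in\mathcal R$ extends to a randomization $\tilde\mu'$ with the additional variables $g_t$.

Put $\tilde x:=\chi_\omega(g)$. Each $\chi_\omega$ is uniformly continuous, and the law of $\omega$ is always $\mathbb P$. By dominated convergence, we can fix $n$ so large that
$$M_\eta\|x-\tilde x\|_{\tilde\mu'}\le\eta\qquad\forall\mu'\in\mathcal R.\tag{5}$$

*Step 2: rules that are feasible under every law.* Let $f:=m|w-y|+\delta_{S(\omega,\tilde x)}(w)$. Corollary 1 and (5) give $\operatorname{val}(\tilde\mu,f)\le2\eta$. Consider the recursion (3) for $(\tilde\mu,f)$. We claim that $\operatorname{dom}V_t$ is a set $A_t(\omega^t,g^t)$ that does not depend on $(\lambda,z^t)$.

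This is clear for $t=T$, where $A_T=S(\omega,\tilde x)$. Suppose that it holds for $t$. Since $p_t>0$, a point $w^{t-1}$ lies in $\operatorname{dom}V_{t-1}$ if and only if the fiber
$$\{w_t:\ (w^{t-1},w_t)\in A_t(\omega^t,g^t)\}\tag{6}$$
is nonempty for $\pi_t$-almost every $\xi_t$ and every admissible $g_t$. This proves the claim. Moreover, $A_0(g_0)\ne\emptyset$ for every $g_0\in N_0$, because the value is finite.

Fix a dense sequence $(q_{t,j})_j$ in each $K_t$. For $j=(j_0,\dots,j_T)\in\mathbb N^{T+1}$, define $a(\omega,g,j)\in K$ recursively. Its component $a_t$ is the projection of $q_{t,j_t}$ on the fiber (6) over $a^{t-1}$, or $q_{t,j_t}$ itself if this fiber is empty. Thus $a_t$ is a Borel function of $(\omega^t,g^t,j^t)$. By induction on $t$, the fibers encountered are almost surely nonempty. Hence, outside a single $\mathbb P$-null set,
$$a(\omega,g,j)\in S(\omega,\chi_\omega(g))\qquad\text{for all admissible }g\text{ and all }j.\tag{7}$$

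*Step 3: a continuous choice of indices.* The projections of the points $q_{t,j}$ are dense in each nonempty fiber. A finite convex function on the fiber is continuous on its relative interior and has the same infimum there. So we can choose, successively, Borel indices $j_t$ depending on $(\omega^t,\lambda,z^t,g^t)$ that attain the minimum in (3) up to $\eta/(T+1)$. This gives
$$\|a(\omega,g,j)-y\|_{\tilde\mu}\le3\eta.$$

Truncate the indices to a large finite range. Approximate the Dirac masses at $j_t$, in $L^1(\tilde\mu)$, by probability vectors $r_t(\cdot|\omega^t,\lambda,z^t,g^t)$ that are Borel and continuous in $(\lambda,z^t)$. This is possible because continuous maps are dense in $L^1$ and can be projected on the simplex. Put
$$\hat a:=\sum_i\Big(\prod_tr_t(i_t\,|\,\omega^t,\lambda,z^t,g^t)\Big)\,a(\omega,g,i).$$
This is a strategy, continuous in $(\lambda,z)$. If the approximation is good enough, $\|\hat a-y\|_{\tilde\mu}\le4\eta$. By (7) and convexity, $\hat a\in S(\omega,\tilde x)$ holds $\tilde\mu'$-a.s. for *every* $\mu'\in\mathcal R$.

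*Step 4: averaging.* Let $Y(\omega,\lambda,z)$ be the average of $\hat a$ over the rounding $g$. The law of $g^t$ depends only on $(\omega^t,z^t)$, and continuously on $z^t$. So $Y$ is a strategy, continuous in $(\lambda,z)$, and Jensen's inequality gives $\|Y-y\|_\mu\le4\eta$.

Let $\mu'\in\mathcal R$. Corollary 1 and (5) give a strategy $y'\in S(\omega,x)$ with $\|\hat a-y'\|_{\tilde\mu'}\le2\eta$. The average of $y'$ over $g$ belongs to $F(\mu')$, by convexity, and lies within $2\eta$ of $Y$. This proves (4).

For the last assertion, take a law $\mu\in\mathcal R$ with Dirac kernels. Then $F(\mu)\ne\emptyset$ by (S.1). □

### 4.3 Existence of solutions

We scalarize linearly, with a weight that is determined at stage $0$.

**Lemma 4** *Let Assumptions C hold. There are a compact convex set $L\subset\mathbb R^P$ and a map $\Lambda:Q_0\rightrightarrows L$, with closed graph and nonempty convex values, such that*
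$$\Lambda(z_0)\subseteq\mathcal D(x)^*\setminus\{0\}\qquad\forall x\in\mathcal X(z_0).$$

**Proof** Consider the closed convex cones $\Theta(z_0):=\bigcap_{x\in\mathcal X(z_0)}\mathcal D(x)^*$.

*They are nontrivial.* Suppose that $\Theta(z_0)=\{0\}$. By (1) and compactness, there are finitely many closed balls $O_i$ covering the unit sphere, and $x^{(i)}\in\mathcal X(z_0)$, such that each event
$$E_i:=\{\omega:\ O_i\cap C(\omega,x^{(i)}(\omega))^*=\emptyset\}$$
has positive probability. Let $\tau:=\inf\{t\ge1:k_t=0\}$. All the elements of $\mathcal X(z_0)$ agree on $\{\tau=\infty\}$. On $\{\tau<\infty\}$, the law of $(\tau,\omega^\tau)$ is atomless.

For the indices with $\mathbb P(E_i\cap\{\tau=\infty\})=0$, apply (T5) to the events $\{\tau<\infty,\ \mathbb P(E_i|\tau,\omega^\tau)>0\}$. We obtain disjoint events $F_i$, determined by $(\tau,\omega^\tau)$, with $\mathbb P(E_i\cap F_i)>0$. On $F_i$, use from stage $\tau$ onwards the maps $\zeta_t$ that define $x^{(i)}$. This produces $x\in\mathcal X(z_0)$ that agrees with each $x^{(i)}$ on a part of $E_i$ of positive probability. By (1), $\mathcal D(x)^*=\{0\}$, which contradicts (C.1).

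*The graph of $\Theta$ is closed.* Let $z_{0,n}\to z_0$ and $\Theta(z_{0,n})\ni\lambda_n\to\lambda$, and let $x\in\mathcal X(z_0)$. Replacing $z_0$ by $z_{0,n}$ gives elements of $\mathcal X(z_{0,n})$ that converge pointwise to $x$. If $r\in\operatorname{int}\mathcal D(x)$, then (C.2) gives $\langle\lambda_n,r\rangle\ge0$ for large $n$. Hence $\lambda\in\mathcal D(x)^*$.

*Normalization.* Let $x\in\mathcal X(z_0)$ and $r\in\operatorname{int}\mathcal D(x)$. Then $\langle r,\cdot\rangle$ is positive on the unit vectors of $\Theta(z_0)$. By closedness of the graph, this remains true near $z_0$. A partition of unity now gives a continuous map $\hat e:Q_0\to\mathbb R^P$ with $\langle\hat e(z_0),\lambda\rangle>0$ for all unit vectors $\lambda\in\Theta(z_0)$. By compactness, these numbers are bounded away from $0$. Thus the sets
$$\Lambda(z_0):=\{\lambda\in\Theta(z_0):\langle\hat e(z_0),\lambda\rangle=1\}$$
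lie in a common ball $L$ and have the required properties. □

**Theorem 1** *Let Assumptions S hold, and let $\Lambda:Q_0\rightrightarrows L$ have closed graph and nonempty convex values. Let $H(\omega,\lambda,u,w)$ be a real Borel function on $\Omega\times L\times K\times K$. Suppose that $H$ is upper semicontinuous in $(\lambda,u,w)$, is convex and $c\,m(\omega)$-Lipschitz in $w$, and vanishes for $w=u$. Then there are $z_0\in Q_0$, $\lambda\in\Lambda(z_0)$, and $\bar x\in\mathcal X(z_0)$ such that*
$$\bar x\in\mathcal S_{\mathcal N}(\bar x)\qquad\text{and}\qquad\mathbb E\,H(\omega,\lambda,\bar x,y)\ge0\quad\forall y\in\mathcal S_{\mathcal N}(\bar x).$$

**Proof** For $\mu\in\mathcal R$ and a strategy $y$, put $J(\mu,y):=\int H(\omega,\lambda,x,y)\,d\mu$. This function is affine in $\mu$, and it is convex and $c$-Lipschitz in $y$ for $\|\cdot\|_\mu$. By (T3), $J(\cdot,Y)$ is upper semicontinuous for each $Y\in\mathcal Y_\varepsilon$. Put
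$$\sigma(\omega,u):=\min\{1,\operatorname{dist}((u,u),\operatorname{gph}S(\omega,\cdot))\},$$
$$\mathcal R_\varepsilon:=\Big\{\mu\in\mathcal R:\ \lambda\in\Lambda(z_0)\ \mu\text{-a.s.},\ \int\sigma(\omega,x)\,d\mu\le\varepsilon\Big\}.$$
The function $\sigma$ is Borel and continuous in $u$. By Lemma 3, $\mathcal R_\varepsilon$ is convex and compact.

*Step 1: for each $Y\in\mathcal Y_\varepsilon$, some $\mu\in\mathcal R_\varepsilon$ has $J(\mu,Y)=0$.* Define maps into $Q_t$ by $\Psi_T:=Y_T$ and
$$\Psi_t(\omega^t,\lambda,z^t):=\Big(Y_t(\omega^t,\lambda,z^t),\ \big(\Psi_{t+1}\big((\omega^t,\alpha_{t+1,k}(\omega^t)),\lambda,(z^t,z_t(k))\big)\big)_{k\ge1}\Big).$$
They are Borel and continuous in $(\lambda,z^t)$. The Kakutani–Fan–Glicksberg theorem gives $(\lambda,z_0)$ with $\lambda\in\Lambda(z_0)$ and $z_0=\Psi_0(\lambda,z_0)$.

We now choose $z_t$ successively so that $z_t=\Psi_t(\omega^t,\lambda,z^t)$. If $k_t=0$, we use Schauder's theorem and a Borel selection from (T1). If $k_t\ge1$, we take $z_t:=z_{t-1}(k_t)$. It solves the equation because $z_{t-1}$ solves the previous one.

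The resulting law $\mu$ belongs to $\mathcal R$ and satisfies $x=Y$ a.s., so $J(\mu,Y)=0$. For every $y\in F(\mu)$ we have $\sigma(\omega,x)\le|Y-y|$ a.s. Hence (4) gives $\mu\in\mathcal R_\varepsilon$.

*Step 2: approximate relaxed solutions.* By Step 1 and (T4), there is $\mu_\varepsilon\in\mathcal R_\varepsilon$ such that $J(\mu_\varepsilon,Y)\ge0$ for all $Y\in\mathcal Y_\varepsilon$. Proposition 3 gives
$$J(\mu_\varepsilon,y)\ge-c\varepsilon\qquad\forall y\in F(\mu_\varepsilon).\tag{8}$$

*Step 3: an exact relaxed solution.* Let $\mu_\varepsilon\to\mu\in\mathcal R$ along a sequence $\varepsilon\to0$. Then $\lambda\in\Lambda(z_0)$ and $\sigma(\omega,x)=0$ hold $\mu$-a.s. The latter means that $x\in S(\omega,x)$.

Let $y\in F(\mu)$ and $\eta>0$. Proposition 3 gives $Y\in\mathcal Y_\eta$ with $\|Y-y\|_\mu\le\eta$. By (4) and (8), $J(\mu_\varepsilon,Y)\ge-c\varepsilon-c\eta$. Upper semicontinuity yields $J(\mu,Y)\ge-c\eta$, so $J(\mu,y)\ge-2c\eta$. Since $\eta$ is arbitrary, the convex integrand
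$$f:=H(\omega,\lambda,x,w)+\delta_{S(\omega,x)}(w)$$
satisfies $\operatorname{val}(\mu,f)\ge0$.

*Step 4: purification.* Apply Proposition 2 to $f$ and to the set $B$ of consistent histories with $\lambda\in\Lambda(z_0)$ and $x\in S(\omega,x)$. It gives a deterministic pair $(\lambda,z_0)$ and maps $\zeta_1,\dots,\zeta_T$. Their current decisions form the required $\bar x$. □

We can now prove the main result.

**Theorem 2** *Let $\mathbb P$ be any Borel probability on $\Omega$, and let Assumptions C, F and S hold. Then problem (2) has a solution $(\bar x,\varphi)$. It can be chosen so that, for some $\lambda\in\mathcal D(\bar x)^*\setminus\{0\}$,*
$$\langle\lambda,\mathbb E[\varphi\,(y-\bar x)]\rangle\ge0\qquad\forall y\in\mathcal S_{\mathcal N}(\bar x).\tag{9}$$

**Proof** Take $\Lambda$ from Lemma 4, and put
$$H(\omega,\lambda,u,w):=\max_{A\in\Phi(\omega,u)}\langle\lambda,A(w-u)\rangle.$$
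By Assumption F and (T1), Theorem 1 applies with $c=\max_L|\lambda|$. It gives $\bar x\in\mathcal S_{\mathcal N}(\bar x)$ and $\lambda\in\mathcal D(\bar x)^*\setminus\{0\}$. Selecting a maximizer measurably, we obtain
$$\max_{\varphi\in\Phi(\bar x)}\langle\lambda,\mathbb E[\varphi\,(y-\bar x)]\rangle=\mathbb E\,H(\omega,\lambda,\bar x,y)\ge0\qquad\forall y\in\mathcal S_{\mathcal N}(\bar x).$$
The set $\Phi(\bar x)$ is convex, closed, and uniformly integrable, so it is weakly compact in $L^1$. By (T4), a single $\varphi\in\Phi(\bar x)$ satisfies (9). Since $\langle\lambda,\cdot\rangle$ is negative on $-\operatorname{int}\mathcal D(\bar x)$, (2) follows. □

**Remark 2** Theorem 2 contains [14, Theorem 3]. Given the data of that theorem, take $T=0$, and let $K_0$ be the finite-dimensional compact convex set $\mathcal K\cap\mathcal N_G$ of [14]. On this set, use the constraint map and the cones of [14], and its operator composed with the expectation. A closed and lower semicontinuous map of a compact metric space into itself, with nonempty values, is uniformly Hausdorff continuous, so (S.2) holds. Assumptions A.2 and A.3 of [14] are not used.

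### 4.4 The role of uniformity

**Theorem 3**

- *(i) If $\mathbb P$ is purely atomic, Theorem 2 remains true when (S.2) is replaced by lower semicontinuity of $\mathcal S_{\mathcal N}$ on $\mathcal X$.*
- *(ii) If $\mathbb P$ is not purely atomic, there are data for which (2) has no solution, although $P=1$, $C\equiv\mathbb R_+$, $\Phi$ is single-valued, Borel, bounded, and continuous in the decision, (S.1) holds, and $\mathcal S_{\mathcal N}$ is Hausdorff continuous on $\mathcal X$.*
- *(iii) If, in case (ii), $\mathbb P$ also has an atom, the data can be chosen so that $\mathcal S_{\mathcal N}$ is nonempty-valued and Hausdorff continuous on all of $\mathcal K$.*

Part (iii) matters because [14] assumes continuity at anticipative points as well.

**Proof** (i) Here $\mathcal X$ is a closed subset of a countable power of $K$, so it is compact. By (S.1), $\mathcal S_{\mathcal N}$ has closed graph. As in Remark 2, lower semicontinuity implies (S.2).

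(ii) Necessarily $T\ge1$. Let $E$ be the set of non-atoms of $\mathbb P$, and let $\theta:\Omega\to[0,1]$ be Borel and uniformly distributed under $\mathbb P(\cdot|E)$. The decisions are $s\in[0,1]$ at stage $0$ and $(u,v)\in[0,1]^2$ at stage $T$. The other sets $K_t$ are singletons. For $\omega\in E$ and $s>0$, put
$$b(\omega,s):=\operatorname{dist}(\theta(\omega)/s,\,2\mathbb Z),\qquad\beta(\omega,s,u):=\min\{1,\ |u-b(\omega,s)|/s\}.$$
In all other cases, put $b:=0$ and $\beta:=1$. Define
$$S(\omega,(s,u,v)):=\{(s',u',v')\in K:\ v'\le\beta(\omega,s,u)\},$$
$$\Phi(\omega,(s,u,v)):=1_E(\omega)\,\big(1-2v,\ s\,(u-b(\omega,s)),\ -1\big).$$
Then $\Phi(\omega,\cdot)$ is continuous. The function $\beta(\omega,\cdot,\cdot)$ is nonnegative and upper semicontinuous, so (S.1) holds.

For the continuity of $\mathcal S_{\mathcal N}$, it suffices to show that $\beta(\cdot,s_n,u_n)\to\beta(\cdot,s,u)$ in probability whenever $s_n\to s$ and $u_n\to u$ in probability. Only the case $s=0<s_n$ needs an argument. In this case $\beta(\cdot,s_n,u_n)=1$ outside the event
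$$E_n:=E\cap\{|u_n-b(\cdot,s_n)|<s_n\}.$$
Given $\eta>0$, choose a simple function $u'$ with $|u'-u|\le\eta$. On each level set of $u'$ in $E$, the variable $\theta$ has a density. By Fejér's lemma on rapidly oscillating periodic functions, $b(\cdot,s_n)$ is asymptotically uniform on $[0,1]$ there. Therefore
$$\limsup_n\mathbb P(E_n)\le\limsup_n\mathbb P\big(E\cap\{|u'-b(\cdot,s_n)|\le3\eta\}\big)\le6\eta,$$
and so $\mathbb P(E_n)\to0$.

Suppose that $(s,u,v)$ solves (2). The three coordinates can be varied separately. Varying $v$ gives $v=\beta(\cdot,s,u)$ a.s. on $E$.

If $s>0$, varying $u$ gives $u=b(\cdot,s)$, and hence $v=0$, a.s. on $E$. The first component of $\Phi$ then has mean $\mathbb P(E)>0$, which forces $s=0$.

If $s=0$, then $v=1$ a.s. on $E$. The first component of $\Phi$ has mean $-\mathbb P(E)<0$, which forces $s=1$. Both cases are impossible.

(iii) Let $\omega^*$ be an atom. Add stage-$0$ decisions $(p,q)\in[0,1]^2$, and let the corresponding components of $\Phi$ vanish. At $\omega^*$, impose the constraint $(p',q')=(s,s^2)$. At the other atoms, put $S:=K$. On $E$, replace the previous constraint by
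$$(p',q',v')\in\operatorname{conv}\{(r,r^2,v''):\ r\in[0,1],\ 0\le v''\le\beta(\omega,r,u)\}.$$
By Carathéodory's theorem and (T1), this map has closed graph in the decision and is jointly Borel.

Each point $(r,r^2)$ is an extreme point of the convex hull of the parabola. Hence, for every $x\in\mathcal K$, with $s^*:=s(\omega^*)$, the set $\mathcal S_{\mathcal N}(x)$ is described by
$$(p',q')=(s^*,(s^*)^2),\qquad v'\le\beta(\cdot,s^*,u).$$
The number $s^*$ depends continuously on $x\in\mathcal K$, so both arguments of (ii) apply unchanged. □

## 5 Multistage stochastic vector Nash equilibrium problems

Consider players $i=1,\dots,I$, with $K_t=\prod_iK_{it}$ and $S(\omega,u)=\prod_iS_i(\omega,u_{-i})$. Then $\mathcal S_{\mathcal N}(x)=\prod_i\mathcal S_{\mathcal N,i}(x_{-i})$. Player $i$ has an ordering structure $\mathcal D_i$, as in Sect. 3.1, and minimizes $\mathcal U_i(x):=\mathbb E\,U_i(\omega,x(\omega))\in\mathbb R^P$. We suppose that $U_i$ is Borel, that $U_i(\omega,\cdot)$ is continuously differentiable near $K$, and that $|U_i|+|\nabla U_i|\le m$ on $K$.

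A point $\bar x\in\mathcal S_{\mathcal N}(\bar x)$ is a *vector generalized Nash equilibrium* if, for every $i$,
$$\mathcal U_i(y_i,\bar x_{-i})-\mathcal U_i(\bar x)\notin-\operatorname{int}\mathcal D_i(\bar x)\qquad\forall y_i\in\mathcal S_{\mathcal N,i}(\bar x_{-i}).$$
Following [14], we call $\mathcal U_i$ *weakly pseudoconvex* if, whenever $x$ and $(y_i,x_{-i})$ belong to $\mathcal X$,
$$\mathbb E[\nabla_iU_i(\omega,x)(y_i-x_i)]\notin-\operatorname{int}\mathcal D_i(x)\ \Longrightarrow\ \mathcal U_i(y_i,x_{-i})-\mathcal U_i(x)\notin-\operatorname{int}\mathcal D_i(x).$$

**Theorem 4** *In this setting, let Assumptions S hold. Let every $\mathcal D_i$ satisfy Assumptions C, and let every $\mathcal U_i$ be weakly pseudoconvex. Then a vector generalized Nash equilibrium exists.*

**Proof** Lemma 4 gives a map $\Lambda_i$ for each player. Apply Theorem 1 with
$$\Lambda:=\prod_i\Lambda_i,\qquad H:=\sum_i\langle\lambda_i,\nabla_iU_i(\omega,u)(w_i-u_i)\rangle.$$
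Testing with $(y_i,\bar x_{-i})\in\mathcal S_{\mathcal N}(\bar x)$ gives $\langle\lambda_i,\mathbb E[\nabla_iU_i(\omega,\bar x)(y_i-\bar x_i)]\rangle\ge0$, where $\lambda_i\in\mathcal D_i(\bar x)^*\setminus\{0\}$. Weak pseudoconvexity concludes the proof. □

### 5.1 A bicriteria Cournot model with arbitrarily distributed demand

Firm $i$ produces $u_{it}\in[0,\bar q_i]$ at stage $t$. The price is a nonincreasing, concave, $C^1$ function of total output, and costs are convex and $C^1$. Both are Borel in the scenario and, together with their derivatives, integrably bounded. Let $U_i$ be minus the pair (revenue, profit).

A random market capacity $d_t(\omega^t)$ and ramping limits $r_i\ge0$ give the constraints
$$w_{it}\le\Big(d_t(\omega^t)-\sum_{j\ne i}u_{jt}\Big)^+,\qquad w_{it}\le w_{i,t-1}+r_i,\qquad w_{i,-1}:=0.$$
The cone of firm $i$ is $\mathbb R^2_+$ when $\sum_tu_{it}$ does not exceed a threshold $\vartheta_i$. Otherwise it is a closed convex cone $\Gamma_i$ with $\mathbb R^2_+\subseteq\Gamma_i\ne\mathbb R^2$.

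**Corollary 2** *This game has a vector generalized Nash equilibrium.*

**Proof** Proposition 1 gives Assumptions S. The cone $\mathcal D_i(x)$ equals $\Gamma_i$ on the open set of $x$ with $\mathbb P(\sum_tx_{it}>\vartheta_i)>0$, and equals $\mathbb R^2_+$ elsewhere. So Assumptions C hold. Both components of $U_i$ are convex in $u_i$, and $\mathbb R^2_+\subseteq\mathcal D_i(x)$, so $\mathcal U_i$ is weakly pseudoconvex. Theorem 4 applies. □

## 6 Conclusions

The existence theorem of [14] extends to arbitrary Borel distributions once lower semicontinuity of the constraint map is required uniformly. The purely atomic distributions are exactly those for which uniformity can always be omitted. Our results concern the basic form, a finite horizon, and bounded finite-dimensional decisions. Unbounded decisions under coercivity conditions, and the existence of multipliers for the extensive form, are not addressed here.

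## References

1. Balder, E.J.: Lectures on Young measure theory and its applications in economics. Rend. Istit. Mat. Univ. Trieste **31**, Suppl. 1, 1–69 (2000)
2. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time Case. Academic Press, New York (1978)
3. Chan, D., Pang, J.S.: The generalized quasi-variational inequality problem. Math. Oper. Res. **7**, 211–222 (1982)
4. Cui, X., Sun, J., Zhang, L.: Solvability of multistage pseudomonotone stochastic variational inequalities. arXiv:2201.01454 (2022)
5. Dvoretzky, A., Wald, A., Wolfowitz, J.: Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Stat. **22**, 1–21 (1951)
6. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
7. Hart, S., Schmeidler, D.: Existence of correlated equilibria. Math. Oper. Res. **14**, 18–25 (1989)
8. He, W., Sun, Y.: Dynamic games with (almost) perfect information. Theor. Econ. **15**, 811–859 (2020)
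9. Jacobovic, R., Levy, Y.J., Solan, E.: Bayesian games with nested information. Theor. Econ. **21**, 204–240 (2026)
10. Jadamba, B., Raciti, F.: Variational inequality approach to stochastic Nash equilibrium problems with an application to Cournot oligopoly. J. Optim. Theory Appl. **165**, 1050–1070 (2015)
11. Kanzow, C., Steck, D.: Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. SIAM J. Optim. **29**, 3174–3200 (2019)
12. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
13. Lassalle, R.: Causal transport plans and their Monge–Kantorovich problems. Stoch. Anal. Appl. **36**, 452–484 (2018)
14. Molho, E., Scopelliti, D.: On the study of multistage stochastic vector quasi-variational problems. J. Glob. Optim. **86**, 931–952 (2023)
15. Ravat, U., Shanbhag, U.V.: On the existence of solutions to stochastic quasi-variational inequality and complementarity problems. Math. Program. **165**, 291–330 (2017)
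16. Rockafellar, R.T., Wets, R.J.B.: Nonanticipativity and $L^1$-martingales in stochastic optimization problems. Math. Program. Study **6**, 170–187 (1976)
17. Rockafellar, R.T., Wets, R.J.B.: Stochastic variational inequalities: single-stage to multistage. Math. Program. **165**, 331–360 (2017)
18. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Stat. **36**, 423–439 (1965)
19. You, Z., Zhang, H.: A prediction-correction ADMM for multistage stochastic variational inequalities. arXiv:2205.03756 (2022)
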